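# Polynomial Normalization of Linear Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1992, Chang, Manna, and Pnueli showed that every LTL formula is equivalent to one in the class $\Delta_2$, where least- and greatest-fixpoint operators alternate at most once. Their construction has a non-elementary blow-up, which Esparza, Rubio, and Sickert later reduced to a single exponential. We prove that a polynomial suffices. A deterministic polynomial-time algorithm transforms every formula of future LTL, given as a syntax tree, into an equivalent $\Delta_2$-formula over the same propositions. The output is again a syntax tree, with no sharing of subformulas. The algorithm evaluates limit subformulas by means of timeouts, and shows that a logarithmic number of bits suffices to specify correct timeouts for any given word. The degree of the polynomial is large.

## 1 Introduction

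In the 1980s, Lichtenstein, Pnueli, and Zuck [9] began a classification of temporal properties that became the safety-progress hierarchy of Manna and Pnueli [10]. Chang, Manna, and Pnueli [3] described its classes by fragments of future LTL. The top class corresponds to the fragment $\Delta_2$, and the *Normalization Theorem* says that this fragment is as expressive as the whole logic.

The cost of normalizing a formula of size $n$ has come down in steps.

- The original procedure [3, 9] goes through automata and star-free expressions, and is non-elementary.
- The translation of counter-free automata into LTL by Boker, Lehtinen, and Sickert [1] gives an elementary route through automata, with several exponentials.
- Sickert and Esparza [11], and then Esparza, Rubio, and Sickert [5], gave syntactic procedures with output size $2^{O(n)}$. This is the best published bound we know of. It underlies current synthesis tools and a recent translation of LTL into finite-trace logic [14].

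As pointed out in [5], no lower bound was known. The exponential looks natural: the closed form of [5] has one disjunct for each guess of which subformulas hold infinitely often and which hold almost always. We show that it can be avoided altogether.

**Main result.** *Every LTL formula, given as a syntax tree, can be transformed in polynomial time into an equivalent formula of $\Delta_2$, also written as a syntax tree.*

The proof has three parts.

1. We reduce normalization to finding a small family of formulas in which every wait has a timeout.
2. We rewrite a formula so that only explicit "infinitely often" operators still need a timeout, and these are nested to logarithmic depth.
3. We find timeouts for these operators, making only $O(\log n)$ bits of choices in total. All choices can then be enumerated.

Parts (2) and (3) exploit one dichotomy. A candidate timeout is either long enough for an event, or the event has infinitely many long gaps. In the second case, the gaps supply a longer timeout, and also intervals inside which other subformulas can be evaluated.

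Several ingredients come from earlier work. Part (1) adapts the substitutions of [4, 5], with formulas in place of guessed truth values. The initial balancing follows Spira [12] and Brent [2]; Kuhtz and Finkbeiner [7] use a related contraction for LTL path checking. Bounding eventualities by the changes of a proposition resembles the alternating-color technique of Kupferman, Piterman, and Vardi [8], although we cannot add a fresh proposition. The weighted count in Lemma 12 adapts Gottlob's technique for trees of oracle queries [6].

Section 2 fixes notation. Sections 3, 4, and 5 carry out the three parts, and Section 6 combines them into Theorem 15.

## 2 Preliminaries

Formulas are built from $\mathbf{tt}$, $\mathbf{ff}$, and atomic propositions using $\neg,\wedge,\vee,\mathbf X,\mathbf U,\mathbf W,\mathbf M,\mathbf R$. They are evaluated at the positions $i\ge0$ of an infinite word. The formula $\mathbf X\alpha$ holds at $i$ if $\alpha$ holds at $i+1$. The formula $\alpha\mathbf U\beta$ holds at $i$ if $\beta$ holds at some $j\ge i$ and $\alpha$ holds on $[i,j)$. With $\mathbf F\alpha=\mathbf{tt}\,\mathbf U\alpha$ and $\mathbf G\alpha\equiv\neg\mathbf F\neg\alpha$, the other operators satisfy
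$$\alpha\mathbf W\beta\equiv\alpha\mathbf U\beta\vee\mathbf G\alpha,\qquad \alpha\mathbf M\beta\equiv\beta\,\mathbf U(\alpha\wedge\beta),\qquad \alpha\mathbf R\beta\equiv\alpha\mathbf M\beta\vee\mathbf G\beta .$$
The *size* $|\varphi|$ is the number of nodes of the syntax tree. Negation normal form costs only a constant factor, and $\overline\varphi$ denotes the negation normal form of $\neg\varphi$.

The following classes consist of formulas in negation normal form, where $\mathbf G\alpha$ is written $\alpha\mathbf W\mathbf{ff}$.

- $\Sigma_1$ allows the temporal operators $\mathbf X,\mathbf U,\mathbf M$, and $\Pi_1$ allows $\mathbf X,\mathbf W,\mathbf R$.
- $\Sigma_2$ is the closure of $\Pi_1$ under $\wedge,\vee,\mathbf X,\mathbf U,\mathbf M$, and $\Pi_2$ is its dual.
- $\Delta_2$ is the closure of $\Sigma_2\cup\Pi_2$ under $\wedge,\vee$.

Following [5], intermediate formulas may use $\mathbf{GF}$ as a single symbol, the *limit operator*. A *flag* is a Boolean combination of $\mathbf{GF}$-formulas. It has the same truth value at all positions.

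> **Convention.** Constructions are syntactic and do not depend on a word. Semantic statements refer to an arbitrary fixed word.

A formula is *recurrent* if it holds at infinitely many positions. We write $\alpha\approx\beta$ if $\alpha$ and $\beta$ agree at all but finitely many positions. Since all operators look into the future, $\approx$ is a congruence.

## 3 Normalization by timeouts

Suppose that $q$ is recurrent and that, from almost every position, $p$ occurs no later than the next $q$. Then $\mathbf{GF}p\approx\neg q\,\mathbf U p$. The same holds if $p$ is not recurrent. Since $q$ is recurrent, the right-hand side also agrees with $\neg q\,\mathbf W p$. So the timeout $q$ lets us express a limit formula both in $\Sigma_1$ and in $\Pi_1$.

### 3.1 Links and chains

The *link* with *guard* $p$ is the unary operator
$$\langle p\rangle\theta:=\neg p\,\mathbf U\,\theta .$$
A *chain* is a sequence $f=\langle p_1\rangle\cdots\langle p_k\rangle$ of links. It defines a monotone function on positions: start at $i$, move to the first position satisfying $p_1$ (possibly $i$ itself), from there to the first satisfying $p_2$, and so on. The result is $f(i)\in\mathbb N\cup\{\infty\}$. By induction on $k$,
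$$f\theta\text{ holds at }i\iff\theta\text{ holds somewhere in }[i,f(i)].\tag{1}$$

Products and powers of chains denote concatenation, so $(fg)(i)=g(f(i))$. We write $f\le g$ if $f(i)\le g(i)$ for almost all $i$. This preorder is compatible with concatenation, and deleting links can only decrease a chain. A chain is *trivial* if $f(i)=i$ for almost all $i$.

The *protected link*
$$[p]:=\langle p\vee\neg\mathbf{GF}p\rangle$$
acts as $\langle p\rangle$ if $p$ is recurrent, and is trivial otherwise. A chain $f$ *covers* $p$ if $[p]\le f$. By (1),
$$f\text{ covers }p\ \Longrightarrow\ fp\approx\mathbf{GF}p.\tag{2}$$

A *link formula* uses only Boolean connectives, $\mathbf X$, links, and the limit operator. It is *protected* if all its links are protected, and it *terminates* if all its guards are recurrent. Both notions include the links nested inside guards, and apply to chains as well. Protected formulas terminate on every word.

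**Definition 1.** A *timeout family* for $(\psi_1,\dots,\psi_m)$ is a list of tuples $(\theta_1,\dots,\theta_m)$ of link formulas without limit operators, such that for every word some tuple is *correct*: each $\theta_l$ terminates and satisfies $\theta_l\approx\psi_l$.

### 3.2 The Timeout Lemma

**Lemma 2 (Timeout Lemma).** *Let $\varphi$ be in negation normal form. Given a timeout family for the formulas $\mathbf G\mathbf F\psi$ and $\mathbf F\mathbf G\psi$, where $\psi$ ranges over the subformulas of $\varphi$, one can compute a $\Delta_2$-formula equivalent to $\varphi$ in polynomial time.*

*Proof.* Put a link formula without limit operators in negation normal form. Replacing $\mathbf R$ by $\mathbf M$ gives its $\Sigma_1$-version, and replacing $\mathbf U$ by $\mathbf W$ gives its $\Pi_1$-version. If the formula terminates, both versions agree with it everywhere.

Fix a tuple of the family. Let $u_\psi$ be the $\Pi_1$-version of its entry for $\mathbf G\mathbf F\psi$, and $v_\psi$ the $\Sigma_1$-version of its entry for $\mathbf F\mathbf G\psi$. Define $\psi^\Pi\in\Pi_1$, $\psi^\Sigma\in\Sigma_1$, and $\psi^*\in\Sigma_2$ homomorphically, with these exceptions:
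$$\begin{aligned}
(\alpha\mathbf U\beta)^\Pi&=(\alpha^\Pi\mathbf W\beta^\Pi)\wedge\mathbf Gu_\beta, &(\alpha\mathbf M\beta)^\Pi&=(\alpha^\Pi\mathbf R\beta^\Pi)\wedge\mathbf Gu_\alpha,\\
(\alpha\mathbf W\beta)^\Sigma&=(\alpha^\Sigma\mathbf U\beta^\Sigma)\vee v_\alpha, &(\alpha\mathbf R\beta)^\Sigma&=(\alpha^\Sigma\mathbf M\beta^\Sigma)\vee v_\beta,\\
(\alpha\mathbf W\beta)^*&=\alpha^*\mathbf U(\beta^*\vee\mathbf G\alpha^\Pi), &(\alpha\mathbf R\beta)^*&=(\alpha^*\vee\mathbf G\beta^\Pi)\mathbf M\beta^* .
\end{aligned}$$
The output is the disjunction, over all tuples, of
$$\varphi^*\wedge\bigwedge_\psi\big(\mathbf G\mathbf F\overline{u_\psi}\vee\mathbf G\mathbf F\psi^\Sigma\big)\wedge\big(\mathbf F\mathbf G\overline{v_\psi}\vee\mathbf F\mathbf G\psi^\Pi\big).\tag{3}$$

Suppose that the word satisfies (3) for some tuple, correct or not. We show by induction that $\psi^\Pi$ implies $\psi$ at every position, and $\psi^\Sigma$ implies $\psi$ at almost every position.

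If $\mathbf Gu_\beta$ holds somewhere, (3) gives $\mathbf G\mathbf F\beta^\Sigma$ and hence $\mathbf G\mathbf F\beta$. This settles $(\alpha\mathbf U\beta)^\Pi$. If $v_\alpha$ is recurrent, (3) gives $\mathbf F\mathbf G\alpha^\Pi$ and hence $\mathbf F\mathbf G\alpha$. This settles $(\alpha\mathbf W\beta)^\Sigma$. The cases of $\mathbf M$ and $\mathbf R$ are the same, and the others follow by monotonicity. A second induction shows that $\psi^*$ implies $\psi$ everywhere. So the word satisfies $\varphi$.

Conversely, suppose that the word satisfies $\varphi$, and take a correct tuple. Then $\psi^\Pi\approx\psi^\Sigma\approx\psi$ by induction, so the big conjunction in (3) holds. If $\mathbf G\psi$ holds at some position, then $\mathbf G\psi^\Pi$ holds at a later one. Hence $\psi$ implies $\psi^*$ everywhere, and (3) holds. ∎

It remains to compute timeout families. Words that are eventually constant are easy and are left to Section 6.

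> **Convention.** In Sections 4 and 5 we fix a proposition $a$ and consider only words on which both $a$ and $\neg a$ are recurrent. The chain $\tau=\langle a\rangle\langle\neg a\rangle$ then satisfies $i<\tau(i)<\infty$. In Section 4 we write it with protected links.

## 4 Stage 1: Protecting all links

The *weight* $\|\theta\|$ of a link formula is defined like its size, except that $\|\mathbf{GF}\chi\|=2\|\chi\|$. Polynomial weight thus implies polynomial size and logarithmic nesting of limit operators. In this section we construct protected formulas of polynomial weight.

A link with a non-recurrent guard eventually acts as $\mathbf{GF}$. A case distinction on the guard would protect the link, but it would duplicate the argument, and nested links would then cost an exponential. We must therefore use the argument only once.

### 4.1 Contexts and terms

A *context* is a link formula with exactly one hole, lying under an even number of negations and outside all guards and limit operators. We write $C\theta$ for the result of filling the hole. Contexts are monotone, and $\|C\theta\|\le\|C\|+\|\theta\|$.

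The *reach* $\Lambda(C)$ is the chain of links on the path from the root to the hole, with a copy of $\tau$ for each $\mathbf X$ on that path. The value of $C\theta$ at $i$ depends on $\theta$ only through its values on $[i,\Lambda(C)(i)]$.

A *term* is a tree describing a context. Its leaves are protected contexts, and its inner nodes have the forms
$$C_2C_1,\qquad\neg C\neg,\qquad(\sigma\wedge{}),\qquad\langle\sigma\rangle .$$
Here $\sigma$ is a *closed term*, meaning $C\,\mathbf{tt}$ or $\neg C\,\mathbf{tt}$ for a term $C$, which is then the only child of the node. A term is *plain* if each leaf is the bare hole, $\mathbf X$, or $(b\wedge{})$ for a proposition $b$.

**Lemma 3.** *Every formula of size $n$ is equivalent to a plain closed term of height $O(\log(n+1))$, computable in polynomial time.*

*Proof.* Assume negation normal form. A binary operator with a closed term $\sigma$ on one side and the hole $\theta$ on the other can be expressed with constant additional height:
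$$\sigma\mathbf U\theta\equiv\langle\neg\sigma\rangle\theta,\quad \theta\mathbf M\sigma\equiv\langle\neg\sigma\rangle(\sigma\wedge\theta),\quad \sigma\mathbf W\theta\equiv\mathbf G\sigma\vee\sigma\mathbf U\theta,\quad \theta\mathbf R\sigma\equiv\mathbf G\sigma\vee\theta\mathbf M\sigma .$$
Here $\mathbf G\sigma\equiv\neg\langle\mathbf{ff}\rangle\neg\sigma$. Disjunction and the other four temporal cases follow by duality. Also $C\sigma\equiv C(\sigma\wedge{})\mathbf{tt}$.

Split a formula at a lowest node whose subtree has more than $n/2$ nodes. The arguments of that node, and the surrounding formula with a hole, have size at most $n/2$, not counting the hole. Split a formula with a hole at an operator on the path to the hole, chosen so that the parts above and below have size at most $n/2$. The other argument of that operator is a formula without a hole. Two rounds of splitting thus halve the size, and each round adds constant height. ∎

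### 4.2 Clocks and scales

A *clock* is a protected chain $[q][p]$ of two links. It is *active* if $q$ is recurrent, which is expressed by a flag. Given flags $o_l$ and clocks $e_l$, we can form a clock that acts as the first $e_l$ whose flag is true, and as $[\mathbf{ff}][\mathbf{ff}]$ if there is none. Nested case distinctions inside the two links do this with weight linear in the total weight of the data.

For a protected chain $f$ and a flag $s$, let $f\mid s$ be obtained by replacing each link $[p]$ of the chain by $[p\wedge s]$. It acts as $f$ if $s$ is true, and is trivial otherwise. Note that it contains $s$ in every link.

A *test* is a pair $(f,p)$ of a protected chain and a protected formula. It *fails* if $f$ does not cover $p$. A failing test lets us replace a long chain by a clock.

**Lemma 4.** *From a list of tests of total weight $S$ one can construct a clock $e$ of weight $O(S+1)$ with the following properties. If no test fails, then $e$ is inactive and trivial. Otherwise $e$ is active, and $e\ge f$ and $e\ge[p]$ for the first failing test $(f,p)$.*

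*Proof.* By (1), the test $(f,p)$ fails exactly when $\mathbf{GF}p\wedge\mathbf{GF}\neg fp$ holds. In that case use the clock $[\neg fp][p]$. From $i$, its first link reaches some $j\ge i$ with no $p$ in $[j,f(j)]$. Its second link therefore moves beyond $f(j)\ge f(i)$. Select the first failing test by flags. ∎

Let $\lambda$ be a sufficiently large absolute constant. A *scale* is a list of clocks $c_0,\dots,c_J$, and its *cost* is $\sum_j\lambda^j\|c_j\|$. A chain $f$ has *span* $S$ if it comes with a scale of cost at most $S$ such that, on every word, $f\le c_j^{2^j}$ for some $j$. The index $j$ may depend on the word. Intuitively, a clock that needs many repetitions must be light.

**Lemma 5.** *From scales $c,c'$ of total cost $S$ one can construct a scale $d$ of cost $O(S)$, and a chain $H$ made of $2^{j+1}$ copies of each $d_j$, such that*

1. *$c_j^{2^j}\le H$ and $(c'_j)^{2^j}\le H$ for all $j$;*
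2. *$H\le d_k^{2^{k+2}}$, where $k$ is the least index of an active clock of $d$. If no clock of $d$ is active, then $H$ is trivial.*

*In particular, the product of two chains of spans $S_1,S_2$ has span $O(S_1+S_2)$.*

*Proof.* Pad the scales to a common last index $J$. Let $H_J$ be empty. For $j=J,\dots,0$ we define $d_j$ and put $H_{j-1}=(d_jH_j)^2$. Finally, $H=H_{-1}$.

To define $d_j$, start with $d=[\mathbf{ff}][\mathbf{ff}]$. For each of the four links $[p]$ of $c_j$ and $c'_j$, apply Lemma 4 to the test $(dH_j,p)$. Replace $d$ by the clock that acts as the resulting clock if that is active, and as $d$ otherwise. Such a step does not decrease $dH_j$, and afterwards $[p]\le dH_j$. The final clock $d_j$ is either inactive and trivial, or active and at least $H_j$.

Now $c_j^{2^j}\le(d_jH_j)^{2^{j+1}}\le H$, and likewise for $c'$. The clocks before $d_k$ are trivial, so $H\le(d_kH_k)^{2^{k+1}}\le d_k^{2^{k+2}}$.

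For an absolute constant $K$,
$$\|d_j\|\le K\Big(\|c_j\|+\|c'_j\|+\sum_{i>j}2^{i-j}\|d_i\|\Big).$$
Multiply by $\lambda^j$ and sum over $j$. For $\lambda\ge4K+2$, the last term contributes at most half the cost of $d$, so this cost is $O(S)$.

A product of two chains bounded by $c$ and $c'$ is at most $H^2\le d_k^{2^{k+3}}$. Shifting the scale $d$ by three places proves the last claim. ∎

### 4.3 Evaluating a term with a given clock

The next proposition either evaluates a term or finds a much slower clock. Its cost must be exponential in $h+m$ only. Copying each guard into a timeout of $2^m$ links would give an exponential in $hm$. We avoid this by building the timeout for each guard from the failures encountered while evaluating that guard.

**Proposition 6.** *Let $\sigma$ be a closed term of height $h$, let $c$ be a clock, and let $m\ge0$. Let $V$ bound the weights of $c$ and of the leaves of $\sigma$. One can construct a protected formula $s$ and a clock $e$, of weight $2^{O(h+m+1)}V$, such that $e\ge c^{2^m}$ if $e$ is active, and $s\approx\sigma$ otherwise.*

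*Proof.* The *spine* of a closed term consists of the nodes reachable from its root through nodes of the forms $C_2C_1$ and $\neg C\neg$. The *index* of a spine node is its depth plus one. There are at most $2^i$ nodes of index $i$.

*Construction.* By recursion on $\sigma$ we define protected formulas $\sigma^k$ and chains $T(\sigma,k)$ for all $k\ge0$. To obtain $\sigma^k$, replace each spine node $(\sigma_1\wedge{})$ by $(\sigma_1^k\wedge{})$, and each spine node $\langle\sigma_1\rangle$ of index $i$ by
$$[\sigma_1^k]\;T(\sigma_1,k)^{2^i}.\tag{4}$$
If (4) is applied to the formula $p$ in $\sigma^k$, we call $(c^{2^{k+i}},p)$ a test *from $k$ to $k+i$*. The *tests of $\sigma$* are all tests arising in this way from $\sigma$ and its closed subterms. A number $k$ is a *cut* of $\sigma$ if no test of $\sigma$ from a number $\le k$ to a number $>k$ fails.

Put $e(\sigma,0)=c$. For $l>0$, let $e(\sigma,l)$ be the clock of Lemma 4 for the tests of $\sigma$ ending at $l$. Let $\mathit{cut}(\sigma,l,k)$ be the flag saying that no test of $\sigma$ from a number $\le l$ to a number in $(l,k]$ fails. Define
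$$T(\sigma,k)=\prod_{l=0}^k\Big(e(\sigma,l)^{2^{k-l}}\ \Big|\ \mathit{cut}(\sigma,l,k)\wedge\neg\mathbf{GF}\sigma^l\Big).$$

*Correctness.* We show by induction on $\sigma$ that, for every cut $k$:

- (i) $\sigma^k\approx\sigma$;
- (ii) $T(\sigma,k)$ is trivial if $\sigma$ is recurrent, and is at least $c^{2^k}$ otherwise.

For (i), note that $k$ is also a cut of every closed subterm. If $\sigma_1$ is recurrent, then (4) eventually acts as $\langle\sigma_1\rangle$. Otherwise (4) is at least $c^{2^{k+i}}$, and so covers its argument $p$, because $k$ is a cut. By (2) it yields $\mathbf{GF}p\approx\langle\sigma_1\rangle p$.

For (ii), since $k$ is a cut, $\mathit{cut}(\sigma,l,k)$ is true exactly when $l$ is a cut. In that case $\sigma^l\approx\sigma$ by (i). So all factors of $T(\sigma,k)$ are trivial if $\sigma$ is recurrent. Otherwise the factor of the least cut $l$ is switched on. If $l>0$, then $l-1$ is not a cut, so some failing test ends exactly at $l$. Hence $e(\sigma,l)\ge c^{2^l}$, which also holds for $l=0$. This proves (ii).

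*Weight.* Put $V_h=A^{h+1}V$ for a large constant $A$. We claim that $\|\sigma^k\|\le16^kV_h$ whenever $\sigma$ has height at most $h$.

Suppose the claim holds for $\sigma$ and its closed subterms. At most $2^j$ of these lie at depth $j$. Each has at most $2^i$ tests of its own from $l$ to $l+i$, of weight at most $2^{i+1}16^lV_{h-j}$ each. So the tests of $\sigma$ from $l$ to $l+i$ have total weight $O(4^i16^lV_h)$. Summing geometric series gives
$$\|e(\sigma,l)\|=O(16^lV_h),\qquad\|\mathit{cut}(\sigma,l,k)\|=O(4^{k+l}V_h),\qquad\|T(\sigma,k)\|=O(16^kV_h),$$
with constants independent of $A\ge8$.

Applying these bounds to the proper closed subterms of a term $\sigma$ of height $h$, we get
$$\|\sigma^k\|=O\Big(\sum_{i=1}^{h+1}4^i\,16^k\,V_{h-i}\Big)=O(16^kV_h/A).$$
This proves the claim for large $A$.

Finally, let $s=\sigma^m$, and let $e$ be the clock of Lemma 4 for the tests from numbers $\le m$ to numbers $>m$. Indices are at most $h+1$, so both have the stated weight. If $e$ is inactive then $m$ is a cut, and if it is active then $e\ge c^{2^m}$. ∎

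### 4.4 Simulating a term

Consider the links above the hole of a plain term $C$. If all their guards are recurrent, $C$ is *neutral*. Otherwise take the link nearest to the hole whose guard is not recurrent. We call $C$ *rising* if this link lies under an even number of negations, and *falling* otherwise.

The output of that link is eventually constant, and lies between its outputs for the inputs $\mathbf{ff}$ and $\mathbf{tt}$. Therefore
$$\text{if $C$ is not neutral, then }C\theta\approx C\mathbf{ff}\text{ or }C\theta\approx C\mathbf{tt}.\tag{5}$$

Write $\mathit{up}_C$ and $\mathit{down}_C$ for "rising" and "falling". Both are false for leaves and for $(\sigma\wedge{})$, and $\neg C\neg$ exchanges them. Further,
$$\mathit{up}_{\langle\sigma\rangle}=\neg\mathbf{GF}\sigma,\qquad \mathit{down}_{\langle\sigma\rangle}=\mathbf{ff},\qquad \mathit{up}_{C_2C_1}=\mathit{up}_{C_1}\vee(\neg\mathit{down}_{C_1}\wedge\mathit{up}_{C_2}),\tag{6}$$
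and symmetrically for $\mathit{down}_{C_2C_1}$.

We will not reproduce a non-neutral term exactly. It suffices to retain which alternative of (5) holds.

**Definition 7.** A context $E$ *simulates* $C$ if $E\mathbf{ff}\approx C\mathbf{ff}$, $E\mathbf{tt}\approx C\mathbf{tt}$, and for every formula $\theta$:

- if $C$ is neutral, then $E\theta\approx C\theta$;
- if $C$ is rising, then $E\theta\approx C\mathbf{ff}$ iff $C\theta\approx C\mathbf{ff}$;
- if $C$ is falling, then $E\theta\approx C\mathbf{tt}$ iff $C\theta\approx C\mathbf{tt}$.

The exact value can be recovered by spreading each deviation from $E\mathbf{ff}$ or $E\mathbf{tt}$ over a long enough interval. Put $\bot=E\mathbf{ff}$ and $\top=E\mathbf{tt}$. For chains $f,f'$, the *restoration* of $E$ is the context $QPE$, where
$$P\theta=\bot\vee\big(\top\wedge f(\theta\wedge\neg\bot)\big),\qquad Q\theta=\top\wedge\big(\bot\vee\neg f'(\top\wedge\neg\theta)\big).$$

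**Lemma 8.** *Let $E$ simulate $C$. Let $f$ be trivial unless $C$ is rising, and $f'$ trivial unless $C$ is falling. Then $QPE$ simulates $C$. Moreover, $QPE\theta\approx C\theta$ in each of the following cases:*

- *$C$ is neutral;*
- *$C$ is rising and $f$ covers $E\theta\wedge\neg\bot$;*
- *$C$ is falling and $f'$ covers $\top\wedge\neg E\theta$.*

*Proof.* With a trivial chain, $P$ and $Q$ eventually act as the identity on formulas lying between $\bot$ and $\top$. This settles the neutral case.

Let $C$ be rising, so that $Q$ can be ignored. The formula $PE\theta$ lies between $E\theta$ and $\top$, and $E\theta\approx\bot$ implies $PE\theta\approx\bot$. This proves simulation, and also exactness when $E\theta\approx\bot$. If $E\theta\not\approx\bot$, then $C\theta\approx\top$ by (5), and $E\theta\wedge\neg\bot$ is recurrent. If $f$ covers this formula, then $PE\theta\approx\top$ by (2). The falling case is dual. ∎

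**Proposition 9.** *There is a constant $\Gamma$ with the following property. For every plain term $C$ of height at most $h$, one can construct a protected context $\widetilde C$ simulating $C$, and protected flags for $\mathit{up}_C$ and $\mathit{down}_C$, such that their weights and the span of $\Lambda(\widetilde C)$ are at most $\Gamma^{h+1}$.*

*Proof.* We take $\Gamma\ge\lambda$ and use induction on $h$. No constant hidden by $O(\cdot)$ depends on $\Gamma$. It therefore suffices to prove bounds $O(\Gamma^h)$ and choose $\Gamma$ last.

The key step is to switch a long chain on and off without copying a heavy flag into all its links.

**Claim.** *Let $B$ be a plain term of height less than $h$, let $s\in\{\mathit{up}_B,\mathit{down}_B\}$, and let $f$ have span $S$. One can construct a protected chain $f^s$, of weight and span $O(S+\Gamma^h)$, that is at least $f$ if $s$ is true, and trivial otherwise.*

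*Proof of the claim.* Lemma 5 gives a scale $d$ of cost $O(S)$ and a chain $H\ge f$.

For each index $j$ of $d$, we express $s$ by a closed term of small height. Replace each subterm $B'$ at depth $j$ of $B$ by the restoration of $\widetilde{B'}$ with the unprotected chains $\langle\neg\mathit{up}_{B'}\rangle$ and $\langle\neg\mathit{down}_{B'}\rangle$. Each of these chains is trivial if its flag is false, and covers everything if its flag is true. By Lemma 8, the replacement preserves $\approx$ on all inputs. It is a term of constant height whose leaves have weight $O(\Gamma^{h-j})$.

Now unfold (6) down to depth $j$, using $\mathbf{GF}\sigma\approx\langle\mathbf{ff}\rangle\sigma$ above that depth and the protected flags at that depth. This yields a closed term $\sigma_j\approx s$ of height $O(j+1)$, with leaves of weight $O(1+\Gamma^{h-j})$. Apply Proposition 6 to $\sigma_j$, the clock $d_j$, and $m=j+2$. We obtain $s_j$ and $e_j$ of weight at most
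$$K^{j+1}\big(\Gamma^{h-j}+\|d_j\|\big),$$
where $K$ is independent of $\lambda$ and $\Gamma$.

In $H^2$, replace each copy of $d_j$ by
$$d_j\mid(\mathbf{GF}s_j\wedge\text{``$e_j$ is inactive''}).$$
Then append $e\mid s$, where the clock $e$ acts as $e_k$ for the least $k$ such that $d_k$ is active. The result is $f^s$.

If $s$ is false, all links are switched off. Suppose that $s$ is true. If no $d_j$ is active, then $f$ is trivial. Otherwise $f\le d_k^{2^{k+2}}$. If $e_k$ is inactive, all $2^{k+2}$ copies of $d_k$ are switched on. If $e_k$ is active, then $e\ge d_k^{2^{k+2}}$. In each case $f^s\ge f$.

For $\Gamma\ge\lambda\ge4K$, the weights of $e$ and $f^s$ are
$$O\Big(\sum_j(2K)^j\big(\Gamma^{h-j}+\|d_j\|\big)\Big)=O(\Gamma^h+S).$$
The span bound follows from $f^s\le H^2e$ and Lemma 5. This proves the claim.

We now define $\widetilde C$. For a closed term $\sigma$, let $\widetilde\sigma$ be obtained by replacing its term with the simulating context, so that $\widetilde\sigma\approx\sigma$. Leaves simulate themselves. The terms $\neg C\neg$, $(\sigma\wedge{})$, and $\langle\sigma\rangle$ are simulated by $\neg\widetilde C\neg$, $(\widetilde\sigma\wedge{})$, and $[\widetilde\sigma]$. For the last case, note that $\theta\approx\mathbf{ff}$ iff $\mathbf{GF}\theta$ is false. The flags are given by (6), with $\widetilde\sigma$ in place of $\sigma$. All these have weight and span $O(\Gamma^h)$.

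It remains to treat $C=C_2C_1$. For $b\in\{\mathbf{ff},\mathbf{tt}\}$ put
$$p_b=\widetilde C_2\widetilde C_1b\wedge\neg\widetilde C_2\mathbf{ff},\qquad q_b=\widetilde C_2\mathbf{tt}\wedge\neg\widetilde C_2\widetilde C_1b .$$
Let $E_2$ be the restoration of $\widetilde C_2$ with the chains $[p_{\mathbf{ff}}][p_{\mathbf{tt}}]\mid\mathit{up}_{C_2}$ and $[q_{\mathbf{ff}}][q_{\mathbf{tt}}]\mid\mathit{down}_{C_2}$. By Lemma 8, $E_2$ simulates $C_2$, and $E_2\widetilde C_1b\approx Cb$. Put
$$\delta=E_2\widetilde C_1\mathbf{tt}\wedge\neg E_2\widetilde C_1\mathbf{ff},\qquad g=[\delta]\,\Lambda(E_2).$$
Let $E_1$ be the restoration of $\widetilde C_1$ with the chains $f=(\tau g)^{\mathit{up}_{C_1}}$ and $f'=(\tau g)^{\mathit{down}_{C_1}}$ from the claim. Define $\widetilde C=E_2E_1$. By Lemma 5 and the claim, its weight and the span of its reach are $O(\Gamma^h)$.

We check simulation. The context $E_1$ simulates $C_1$, and $\widetilde Cb\approx Cb$ for both constants $b$. If $C\mathbf{ff}\approx C\mathbf{tt}$, monotonicity finishes the proof. So assume that $\delta$ is recurrent.

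Suppose that $C_1$ is neutral, so that $\widetilde C\theta\approx E_2C_1\theta$. If $C_2$ is neutral, we are done. If $C_2$ is rising, then (5) and $C\mathbf{ff}\not\approx C\mathbf{tt}$ give $C\mathbf{ff}\approx C_2\mathbf{ff}$. The required equivalence then holds because $E_2$ simulates $C_2$. Falling $C_2$ is dual.

Suppose that $C_1$ is rising; again the falling case is dual. If $C_1\theta\approx C_1\mathbf{ff}$, then $\widetilde C\theta\approx C\theta\approx C\mathbf{ff}$. Otherwise $C\theta\approx C\mathbf{tt}$, and we must show $\widetilde C\theta\not\approx C\mathbf{ff}$.

In this case $\widetilde C_1\theta\wedge\neg\widetilde C_1\mathbf{ff}$ holds at infinitely many positions $k$. For such a large $k$, let $i$ be the largest position with $g(i)\le k$. Then $f(i)\ge g(i+1)>k$, so $E_1\theta$ agrees with $\widetilde C_1\mathbf{tt}$ throughout $[i,k]$. The position $j=[\delta](i)$ satisfies $\Lambda(E_2)(j)\le k$. Hence $\widetilde C\theta$ agrees with $E_2\widetilde C_1\mathbf{tt}$ at $j$. As $\delta$ holds at $j$, the formula $\widetilde C\theta$ is true there and $C\mathbf{ff}$ is false. Since $j$ tends to infinity with $k$, the proof is complete. ∎

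All these constructions take time polynomial in their weight bounds. Together with Lemma 3, this gives the result of the first stage.

**Proposition 10.** *Given an LTL formula $\psi$ and a proposition $a$, one can compute in polynomial time a protected formula $\widetilde\psi$ of polynomial weight such that $\widetilde\psi\approx\psi$ on every word on which $a$ and $\neg a$ are recurrent.*

## 5 Stage 2: Removing the limit operators

Fix protected formulas of total weight $N$. A *gate* is an occurrence $y=\mathbf{GF}\chi_y$ in one of them. Under nesting, the gates form a forest. Formulas constructed below contain copies of gates, and we count all such copies, including those inside other gates. Put $\ell_y=[\chi_y]$, and say that a chain covers $y$ if it covers $\chi_y$.

By (2), a gate can be replaced by a covering chain. That chain contains gates too, so the process must be repeated. We will arrange that each round makes progress proportional to the number of bits it chooses.

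The *rank* of a gate is $r(y)=\lfloor\log_2\|y\|\rfloor\ge1$. A child has smaller rank than its parent, so gates of equal rank are disjoint. Adding up their weights shows that
$$\text{a gate of rank $r$ has at most $2^k$ descendants of rank $r-k$.}\tag{7}$$

Given an integer $\rho\le\log_2N+3$, called the *apex*, the *distance* of $y$ is $\operatorname{dist}(y)=\rho-r(y)$. A *region* is a set $\mathcal R$ of gates of positive distance that is closed under descendants and has at most $256^k$ gates of distance at most $k$, for every $k$.

### 5.1 Evaluating gates inside a gap

Define the *look-ahead* $L(\theta)$ to be empty for constants, propositions, and gates, and put
$$L(\neg\theta)=L(\theta),\qquad L(\theta\wedge\theta')=L(\theta\vee\theta')=L(\theta)L(\theta'),$$
$$L(\mathbf X\theta)=\tau L(\theta),\qquad L(\langle p\rangle\theta)=\langle p\rangle L(p)L(\theta).$$
Write $L_z=L(\chi_z)$. We regard the children of $z$ as inputs of $\chi_z$ and $L_z$, for which arbitrary formulas may be substituted.

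**Lemma 11.** *Suppose that $L_z(j)$ is finite under one substitution, and that a second substitution agrees with the first on $[j,L_z(j)]$. Then $L_z(j)$ and the value of $\chi_z$ at $j$ are the same under both.*

*Proof.* We use structural induction. For $\langle p\rangle\theta$, let $j_1=\langle p\rangle(j)$ and $j_2=L(p)(j_1)$. By monotonicity of chains, the induction hypothesis applies to $p$ at all positions of $[j,j_1]$, and to $\theta$ at all positions of $[j,j_2]$. This determines $j_1$, $j_2$, $L(\theta)(j_2)$, and the value of $\langle p\rangle\theta$. The other cases follow in the same way, using $\tau(j)\ge j+1$ for $\mathbf X$. ∎

For a list $A=z_1,\dots,z_m$ of gates in which parents precede children, the *round* of $A$ is the chain
$$g_A=(\ell_{z_1}L_{z_1}\tau)\cdots(\ell_{z_m}L_{z_m}\tau).$$
It covers all gates of $A$, but it also contains them. If some formula has gaps longer than a round, we can remove the whole of $A$ at once.

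**Lemma 12.** *Let $A$ be such a list of gates of a region, all of distance at most $k=O(\log N)$. Let $b$ be a protected formula of size at most $N$. One can construct $2^{O(k)}$ chains of size $N^{O(1)}$ such that, if $g_A$ does not cover $b$, one of them terminates and covers all gates of $A$.*

*Each chain contains $2^{O(k)}$ copies of $b$. Outside these copies, it contains only gates that are children of members of $A$ without being in $A$, and their descendants. A gate of distance $k'$ occurs there at most $2^{O(k+k')}$ times.*

*Proof.* We define an estimate $\hat z$ for each $z\in A$, children first. Let $\hat\chi_z$ and $\hat L_z$ result from substituting $\hat y$ for each child $y\in A$. Put
$$s_z=b\vee\bigvee_{y\in A\text{ child of }z}\big((\hat y\wedge\neg\mathbf X\hat y)\vee(\neg\hat y\wedge\mathbf X\hat y)\big),\qquad \hat z=\langle s_z\rangle\big(\hat\chi_z\wedge\neg\hat L_zs_z\big).$$
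So $\hat z$ holds at $i$ iff $\hat\chi_z$ holds at some $j\ge i$ and $s_z$ is false throughout $[i,\hat L_z(j)]$.

For each of the $2^{O(k)}$ possible values $v$, let $\mathit{count}_v$ express
$$\sum_{z\in A}2^{\operatorname{dist}(z)}\,\hat z=v ,$$
where truth values are read as 0 and 1. Testing the number of true inputs has Boolean formulas of polynomial size, constructible in polynomial time (see [13]). Repeating each input according to its coefficient, $\mathit{count}_v$ uses $2^{O(k)}$ copies of each estimate. The chains are $\langle\mathit{count}_v\rangle\langle b\rangle$.

Assume that $g_A$ does not cover $b$; in particular, $b$ is recurrent. Let $v$ be the sum of $2^{\operatorname{dist}(z)}$ over the true gates of $A$. We consider only positions beyond the last occurrence of every non-recurrent $\chi_z$. An estimate is *right* at a position if it agrees there with its gate.

*Claim 1. Suppose that the estimates of the children of $z$ are right at $i$, and that $\hat z$ holds at $i$. Then $\chi_z$ holds between $i$ and the next $b$. In particular, $z$ is true.*

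Take a witness $j$ for $\hat z$. Since $s_z$ is false on $[i,\hat L_z(j)]$, this interval is finite and free of $b$, and the children's estimates stay right on it. By Lemma 11, $\chi_z$ holds at $j$.

*Claim 2. The formula $\mathit{count}_v$ holds exactly where all estimates are right.*

Call a gate *minimal* if its estimate is wrong and those of its children are right. By Claim 1, a minimal gate $z$ is true and is estimated as false, so it lowers the sum by $2^{\operatorname{dist}(z)}$. Every other gate with a wrong estimate is a proper ancestor of a minimal one. The proper ancestors of $z$ in $A$ have distinct smaller distances, so together they raise the sum by less than $2^{\operatorname{dist}(z)}$. Any error therefore makes the sum smaller than $v$.

*Claim 3. At infinitely many positions all estimates are right.*

There are infinitely many $i_0$ with no $b$ in $[i_0,g_A(i_0)]$. Let $i_l$ be the position reached from $i_0$ after the first $l$ factors of $g_A$. We show by downward induction on $l$ that $\hat z_l$ is right on $[i_0,i_{l-1}]$.

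The children of $z_l$ come later in the list, so their estimates are right on $[i_0,i_l]$. Hence $s_{z_l}$ is false on $[i_0,i_l)$. Let $j=\ell_{z_l}(i_{l-1})$. By Lemma 11,
$$\hat L_{z_l}(j)=L_{z_l}(j)<i_l,\tag{8}$$
and $\hat\chi_{z_l}$ agrees with $\chi_{z_l}$ at $j$. If $z_l$ is true, then $j$ is a witness for $\hat z_l$ throughout $[i_0,i_{l-1}]$. If $z_l$ is false, Claim 1 applies. This proves Claim 3.

By Claims 1 and 2, the chain $\langle\mathit{count}_v\rangle\langle b\rangle$ covers every gate of $A$. It also terminates. The guard $\mathit{count}_v$ is recurrent by Claims 2 and 3, and $s_z$ is recurrent because $b$ is. The guards affected by substitution in $\hat\chi_z$ are guards of the chain $\hat L_z$, and these are recurrent by (8). All remaining guards are protected or belong to $\tau$.

For the size, let $y$ be a child of $z$, and put $d=r(z)-r(y)$. Every protected guard containing $y$ has its own gate, of rank at least $r(y)$. By (7), fewer than $2^{d+1}$ guards of $\chi_z$ contain $y$. So $y$ or $\hat y$ occurs at most $2^{d+1}+9\le16^d$ times in the definition of $\hat z$. By induction, any descendant $y$ of $z$, or its estimate, occurs at most $16^{r(z)-r(y)}$ times in $\hat z$ outside the copies of $b$. Each estimate directly contains two copies of $b$ and has $O(N^2)$ nodes of its own. The stated bounds follow. ∎

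### 5.2 Covering a region

We now cover a whole region by a chain whose gates are fewer and have smaller rank.

**Proposition 13.** *There is a constant $\kappa\ge2$ with the following property. For every nonempty region $\mathcal R$ with apex $\rho$, and every $1\le D\le\rho$, one can compute in time $N^{O(1)}$ at most $\kappa^D$ triples $(D,\mathcal B,f)$, called moves, such that:*

- *(a) $\mathcal B\subseteq\mathcal R$ is closed under descendants. Its gates have distance at least $\max(D,2)$, and at most $8^k$ of them have distance $k$.*
- *(b) $f$ is a chain containing only gates of $\mathcal B$. A gate of distance $k$ occurs in it at most $\kappa^k$ times.*

*On every word, some move is good: its chain $f$ terminates, and every gate of $\mathcal R$ of distance $k$ is covered by $f^{\kappa^k}$.*

*Proof.* The *block* of $z\in\mathcal R$ consists of $z$ and its descendants of distance at most $8\operatorname{dist}(z)$. List the blocks by increasing distance of their roots, list each block by increasing distance, and omit repeated gates. In the resulting list of $\mathcal R$, parents precede children.

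Let $A_k$ be the prefix formed by the blocks whose roots have distance at most $k$. It contains all gates of $\mathcal R$ of distance at most $k$, and none of distance above $8k$.

*The choices.* Given the word, let $D\ge1$ be least such that
$$\text{for all }k\ge D,\quad g_{A_k}\text{ covers all gates of }\mathcal R\text{ of distance at most }128k.\tag{9}$$
Since $A_\rho$ is all of $\mathcal R$, we have $D\le\rho$.

Suppose for now that $g_{A_{D-1}}$ fails to cover some gate of $\mathcal R$ of distance at most $128D$. By minimality, this is so whenever $D>1$. Then there is a prefix $A$ with $A_{D-1}\subseteq A\subsetneq A_D$, followed in the list by a gate $x'$, such that:

- $g_A$ fails to cover some $x\in\mathcal R$ of distance at most $128D$;
- $g_{Ax'}$ covers all gates of $\mathcal R$ of distance at most $128D$.

As $x\notin A$, its distance is at least $D$. Let $u$ be the root of the block in which $x'$ is listed. Its distance is $D$.

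A move is specified by $A$, by $x$, by the truth value of $x'$, and by one of the chains $e$ of Lemma 12 for $A$ and $b=\chi_x$. For each $D$ we enumerate all such data with $A_{D-1}\subseteq A\subsetneq A_D$ and $D\le\operatorname{dist}(x)\le128D$. There are $2^{O(D)}$ possibilities.

*The set $\mathcal B$.* Let $\mathcal B$ consist of the proper descendants of $x$ and of $u$, and of all gates $y$ with $\operatorname{dist}(y)\ge D$ that have an ancestor $z\in\mathcal R$ with $\operatorname{dist}(y)>8\operatorname{dist}(z)$. By (7), at most $(2+256^{k/8})2^k\le8^k$ of these have distance $k$. The rest of (a) is immediate. We also have:
$$\text{every child of a gate of }Ax'\text{ belongs to }A\text{ or to }\mathcal B.\tag{10}$$
Indeed, the parent lies in the block of $u$ or in an earlier block. In the first case the child is a proper descendant of $u$. In the second case the whole block lies in $A$. A child outside $A$ then has distance at least $D$, and more than eight times the distance of the block's root.

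*The chain.* Apart from the copies of $\tau$, each link of $L_z$ acts as $\ell_y$ for a distinct child $y$ of $z$. So the round $g_{\mathcal R}$ of the whole list can be written with copies of $\tau$ and at most two copies of each $\ell_y$. Obtain $\Omega$ from it by deleting all $\ell_y$ with $y\notin\mathcal B$. Put
$$f_0=e\,\langle b'\rangle\,\Omega,$$
where $b'=\chi_{x'}$ if $x'$ is declared true, and $b'=\mathbf{tt}$ otherwise.

By (10) and Lemma 12, $f_0$ contains only gates of $\mathcal B$. A gate of distance $k\ge D$ occurs at most $4k$ times in $\Omega$, and $2^{O(k)}$ times in $f_0$. With the choices that match the word, $f_0$ terminates and covers $A$ and $x'$.

*Coverage.* Suppose that the round of a prefix has at most $t$ deleted links, each bounded by $f_0^m$ with $m\ge1$. The pieces between them are bounded by $\Omega\le f_0$, so the round is at most $f_0^{m(2t+1)}$.

We use this to find, for $k=2D,4D,8D,\dots$, numbers $m_k=2^{O(k)}$ such that $f_0^{m_k}$ covers all gates of $\mathcal R$ of distance at most $64k$.

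For $k=2D$, consider $g_{Ax'}$. By (10), its deleted links belong to gates of $Ax'$. There are $2^{O(D)}$ of them, each at most $f_0$. This gives $m_{2D}$.

For the step from $k$ to $2k$, consider $g_{A_k}$. Its gates have distance at most $8k$, so their children of distance above $64k$ lie in $\mathcal B$. It therefore has at most $2\cdot256^{64k}$ deleted links, each at most $f_0^{m_k}$. By (9), we can take $m_{2k}=m_k(4\cdot256^{64k}+1)$. The exponents form a geometric series, so $m_k=2^{O(k)}$.

Hence a gate of distance $k$ is covered by $2^{O(D+k)}$ copies of $f_0$. Let $f$ consist of $2^{O(D)}$ copies of $f_0$. For large $\kappa$, the move satisfies (b) and is good.

One case remains: $D=1$, and the empty chain covers all gates of $\mathcal R$ of distance at most 128. For it we add one move, omitting $x$ and $u$ from the definition of $\mathcal B$ and taking $f_0=\Omega$. The base of the coverage argument is then immediate, and its step is unchanged. ∎

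### 5.3 Iterating the moves

Replacing all gates of a region by the same chain would multiply the size by up to $N$ in every round. Instead, a gate at distance $k$ stays in the region until the apex has dropped by about $k/2$. The many distant gates then receive chains that are much smaller.

**Proposition 14.** *For protected formulas of total weight $N$, one can compute in time $N^{O(1)}$ a list of tuples of link formulas without limit operators that contains a correct tuple for every word on which $a$ and $\neg a$ are recurrent.*

*Proof.* Put $\rho_0=\lceil\log_2N\rceil+2$ and $\rho_1=\rho_0-1$. Let $\mathcal B_0$ be the set of all gates. It has at most $2^k$ gates of rank $\rho_0-k$. For $t\ge1$ define
$$\mathcal R_t=\bigcup_{s<t}\{y\in\mathcal B_s: r(y)\le2\rho_t-\rho_s\}.$$
While $\mathcal R_t$ is nonempty, choose a move $(D_t,\mathcal B_t,f_t)$ for $\mathcal R_t$ with apex $\rho_t$, and put $\rho_{t+1}=\rho_t-\lceil D_t/4\rceil\ge0$. We call a complete sequence of choices a *run*.

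We check that $\mathcal R_t$ is a region. It is closed under descendants. A gate contributed by $\mathcal B_s$ has distance at least $d=\rho_s-\rho_t\ge1$, and different $s$ give different $d$. By (a), the number of gates of distance at most $k$ is at most
$$\sum_{j\le k}\sum_{d\le j}8^{j+d}\le256^k .$$

The set $\mathcal R_1$ contains all gates. Since $2\lceil D/4\rceil\le\max(D,2)$, we have $\mathcal B_t\subseteq\mathcal R_{t+1}\subseteq\mathcal R_t$. Let $t(y)$ be the last index with $y\in\mathcal R_{t(y)}$.

*The output of a run.* Obtain $\theta^\circ$ from a formula or chain $\theta$ by recursively replacing every gate $y$ with
$$\big(f_{t(y)}^\circ\big)^{\kappa^{k}}\chi_y^\circ,\qquad\text{where }k=\rho_{t(y)}-r(y).$$
The recursion is well founded: every gate in $f_t$ has $t(y)>t$, and $t(\cdot)$ does not decrease when passing to descendants. The run outputs the images of the given formulas.

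For every word there is a run consisting of good moves. For this run, (2) gives $\theta^\circ\approx\theta$ by induction. Every guard of the output is the image of a recurrent guard. So its tuple is correct.

*Number of runs.* There are at most $(2\kappa)^{4\rho}$ ways to continue from apex $\rho$. This follows by induction from
$$\sum_{D\ge1}\kappa^D(2\kappa)^{4\rho-D}=(2\kappa)^{4\rho}.$$
So there are $N^{O(1)}$ runs.

*Size.* Let $S=N^{O(1)}$ bound all $|f_t|$, and put $\xi=(16\kappa^2)^8$. We show by downward induction that, in every run,
$$|f_t^\circ|\le2S\,\xi^{\rho_{t+1}}.$$
Let $y\in\mathcal B_t$ have rank $\rho_t-k$, so that $k\ge\max(D_t,2)$. Since $y\notin\mathcal R_{t(y)+1}$, we have $\rho_{t(y)+1}\le\rho_t-(k+1)/2$. Also $\rho_{t+1}\ge\rho_t-(k+3)/4$. Hence
$$\rho_{t(y)+1}\le\rho_{t+1}-(k-1)/4\le\rho_{t+1}-k/8 .$$
There are at most $8^k$ such gates. Each occurs at most $\kappa^k$ times in $f_t$, and each occurrence receives at most $\kappa^k$ copies of $f_{t(y)}^\circ$. Therefore
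$$|f_t^\circ|\le S+2S\,\xi^{\rho_{t+1}}\sum_{k\ge2}(8\kappa^2)^k\xi^{-k/8}=S+S\,\xi^{\rho_{t+1}},$$
as required. The output of a run thus has size at most $N+2NS(\kappa\xi)^{\rho_0}=N^{O(1)}$. All runs and their outputs can be enumerated in polynomial time. ∎

## 6 The Normalization Theorem

**Theorem 15 (Polynomial Normalization Theorem).** *There is a deterministic polynomial-time algorithm that, given the syntax tree of an LTL formula $\varphi$, outputs the syntax tree of an equivalent $\Delta_2$-formula over the same propositions. The output is a positive Boolean combination of $\Sigma_2$-formulas and formulas $\mathbf G\mathbf F\psi$ with $\psi\in\Sigma_1$.*

*Proof.* Put $\varphi$ in negation normal form. We compute the timeout family required by Lemma 2.

For each proposition $a$ of $\varphi$, apply Proposition 10 to all formulas $\mathbf G\mathbf F\psi$ and $\mathbf F\mathbf G\psi$, and then Proposition 14 to the results. This takes polynomial time. It provides a correct tuple for every word on which some proposition of $\varphi$ changes infinitely often.

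On every other word, all these propositions are eventually constant. For such words,
$$\mathbf X\alpha\approx\alpha,\qquad\alpha\mathbf U\beta\approx\alpha\mathbf R\beta\approx\beta,\qquad\alpha\mathbf W\beta\approx\alpha\vee\beta,\qquad\alpha\mathbf M\beta\approx\alpha\wedge\beta .$$
These rules give one more tuple, consisting of propositional formulas, which is correct on all of them.

Now apply Lemma 2. The shape of the output can be read from (3). ∎

**Dual normal form.** Normalizing $\neg\varphi$ and negating the result gives, in polynomial time, a positive Boolean combination of $\Pi_2$-formulas and formulas $\mathbf F\mathbf G\psi$ with $\psi\in\Pi_1$.

**Problems on normalized formulas.** Esparza, Rubio, and Sickert [5] propose studying analysis procedures for formulas in normal form. By Theorem 15, every problem whose answer depends on its input formulas only through their languages reduces in polynomial time to its restriction to $\Delta_2$.

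## 7 Conclusion

Reducing an LTL formula to a single fixpoint alternation costs only a polynomial, in both time and formula length. The exponentially many guesses about the limit behavior of a word can be replaced by polynomially many choices of timeouts.

The theorem measures the input as a tree, and makes no claim about inputs with shared subformulas or past operators. The construction also introduces binary temporal operators even when the input uses only $\mathbf F$, $\mathbf G$, and $\mathbf X$. We have not tried to reduce the degree of the polynomial, which is far too large to compete with the rewrite system of [5] in practice. Determining the smallest possible degree remains open.
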